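# A COUNTING PROOF OF THE MOMENT THEOREM FOR SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** This paper gives a short proof of the theorem of Davies and Wegman (1973) on the time at which successive kernel estimates first nearly agree. Let $X_1,X_2,\ldots$ be independent with common density $f$, and fix a point $x$. The estimator of Rosenblatt (1956) and Parzen (1962) is

$$\hat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).\tag{1.1}$$

Throughout, $K$ is a probability density with

$$L=\sup_uK(u)<\infty,\qquad |u|K(u)\to0\ \text{ as }|u|\to\infty,\tag{1.2}$$

and the bandwidths $h_n>0$ obey

$$h_n\to0,\qquad nh_n\to\infty,\qquad h_{n+1}/h_n\to1.\tag{1.3}$$

Given a batch size $M$ and a tolerance $\varepsilon>0$, put

$$V_n(x)=\hat f_{nM}(x)-\hat f_{(n-1)M}(x),\qquad N=\inf\{n\ge2:|V_n(x)|<\varepsilon\},\tag{1.4}$$

where $\inf\emptyset=\infty$. The rule thus uses $NM$ observations. Finally, write

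$$A_n^*=K\Big(\frac{x-X_1}{h_{nM}}\Big)-\frac{nh_{nM}}{(n-1)h_{(n-1)M}}K\Big(\frac{x-X_1}{h_{(n-1)M}}\Big).$$

The main result of Davies and Wegman, their Theorem 3.3 with its companion Theorem 3.4, says that $P[N<\infty]=1$ and $EN^r<\infty$ for every $r\ge0$, provided that

$$E\big[|A_n^*|e^{|A_n^*|}\big]=O\Big(\frac{\log n}{n}\Big)\qquad\text{and}\qquad\frac{nh_{nM}}{\log n}\to\infty.\tag{1.5}$$

The first condition is the hypothesis of their Lemma 3.2, and the second is equivalent to their (3.4). We reach the same conclusion with (1.5) replaced by

$$d_n:=\frac{E|A_n^*|}{h_{nM}}\to0.\tag{1.6}$$

Under (1.5) we have $d_n=O(\log n/(nh_{nM}))\to0$, so their theorem is obtained at full strength. Moreover, (1.6) holds automatically when $f$ is bounded near $x$. At such points both conditions in (1.5) can be deleted, including the first, which Davies and Wegman found unsatisfactory because it involves the unknown density.

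Their proof bounds $P[N>n]$ using the single difference $V_n(x)$. It applies an exponential inequality to each tail, factors and estimates the moment generating functions, and then balances the resulting power of $n$ against the bandwidth rate. That argument is elementary and can be condensed, but it depends on matching the two rates in (1.5).

The proof below has no exponential moments and no rates to match. If $N>2^k$, then the product $|V_2V_4\cdots V_{2^k}|$ is at least $\varepsilon^k$. We bound the mean of this product by multiplying out and using $1+\frac12+\frac14+\cdots=2$. Markov's inequality and the ratio test finish the proof.

The separation of old observations from the newest batch is taken from Davies and Wegman. Passing to geometric times and sorting terms by repeated indices are classical devices. For product moments as a substitute for exponential moments in the tail of a single sum, see Schmidt, Siegel and Srinivasan (1995) and Saks, Srinivasan and Valieva (2026). Carroll (1976) and Martinsek (1992) study other stopping rules, and Wegman and Davies (1979) study recursive estimators. We know of no earlier proof for the rule (1.4) other than that of Davies and Wegman. Our comparisons refer to their 1973 report; we have not examined the 1975 journal version.

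Section 2 bounds the product. Section 3 deduces the theorem and then verifies (1.6) for densities bounded near $x$. Section 4 contains two remarks that the proof does not use.

**2. Products of the Differences $V_n(x)$:**

**Lemma 2.1:** Let $n_i=2^iM$, and let $\phi_1,\ldots,\phi_k$ be Borel functions with $0\le\phi_i\le1$ and $E\phi_i(X_1)\le1/n_i$. Then

$$E\prod_{i=1}^k\ \sum_{j=1}^{n_i}\phi_i(X_j)\le2^k.$$

**Proof:** Multiplying out gives one term $\prod_i\phi_i(X_{j_i})$ for each word $(j_1,\ldots,j_k)$ with $1\le j_i\le n_i$. Call position $i$ *final* if its letter $j_i$ does not occur later, and give the word the weight $\prod_{i\text{ final}}1/n_i$. The factors at final positions are independent and the others are at most 1. Hence the mean of each term is at most its weight.

Now append a letter to a word of length $k-1$. A new letter multiplies the weight by $1/n_k$, and there are at most $n_k$ new letters. Repeating the letter whose final position was $i$ multiplies the weight by $n_i/n_k=2^{i-k}$. The total weight, which is 1 for the empty word, therefore grows at each step by a factor of at most $1+\sum_{i<k}2^{i-k}\le2$. □

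To apply the lemma, set

$$w_n(y)=\frac1{nMh_{nM}}K\Big(\frac{x-y}{h_{nM}}\Big),\qquad b_n=\frac L{nMh_{nM}},\qquad\delta_n=d_n+2Mb_n+b_{n-1}.$$

Thus $\hat f_{nM}(x)=\sum_{j\le nM}w_n(X_j)$ and $0\le w_n\le b_n$.

**Lemma 2.2:** For every $k\ge1$,

$$E\prod_{i=1}^k|V_{2^i}(x)|\le\prod_{i=1}^k2\delta_{2^i}.$$

**Proof:** Let $g_n=|w_n-w_{n-1}|+b_n/n$. The newest batch contributes at most $Mb_n$ to $V_n(x)$, so

$$|V_n(x)|\le\sum_{j\le(n-1)M}|w_n(X_j)-w_{n-1}(X_j)|+Mb_n\le\sum_{j\le nM}g_n(X_j).$$

We have $g_n\le2b_n+b_{n-1}\le\delta_n$ and $nM\,Eg_n(X_1)=d_n+Mb_n\le\delta_n$. Apply Lemma 2.1 with $\phi_i=g_{2^i}/\delta_{2^i}$. □

**3. Moments of the Stopping Variable $N$:**

**Theorem 3.1:** Assume (1.2), (1.3) and (1.6), the last of which follows from (1.5). Then $P[N<\infty]=1$ and $EN^r<\infty$ for every $r\ge0$.

**Proof:** By Markov's inequality and Lemma 2.2,

$$P[N>2^k]\le P\Big[\prod_{i=1}^k|V_{2^i}(x)|\ge\varepsilon^k\Big]\le\prod_{i=1}^k\frac{2\delta_{2^i}}{\varepsilon}=:p_k.\tag{3.1}$$

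By (1.3) and (1.6), $\delta_n\to0$, so $p_{k+1}/p_k\to0$. Hence $P[N=\infty]=0$, and the ratio test gives

$$EN^r\le2^r+\sum_{k\ge1}2^{(k+1)r}p_k<\infty.\qquad\square$$

This completes the proof of the Davies–Wegman theorem. The next result is needed only for the strengthening. Its division of the integral into near and far parts follows Parzen (1962).

**Theorem 3.2:** Assume (1.2) and (1.3). If $f$ is bounded in a neighborhood of $x$, in particular if $f$ is continuous at $x$, then (1.6) holds. Consequently $N$ is finite with probability one and has moments of all orders.

**Proof:** Suppose $f\le C$ on $[x-\rho,x+\rho]$, where $\rho>0$. Write $K_t(y)=t^{-1}K(y/t)$, $h=h_{nM}$ and $h'=h_{(n-1)M}$. Then

$$d_n=\int\Big|K_h(y)-\frac n{n-1}K_{h'}(y)\Big|\,f(x-y)\,dy.$$

Let $\theta(s)=\sup_{|u|\ge s}|u|K(u)$. For $|y|>\rho$ we have $K_t(y)\le\theta(\rho/t)/\rho$. Splitting the integral at $|y|=\rho$ gives

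$$d_n\le C\|K_h-K_{h'}\|_1+\frac C{n-1}+\frac{\theta(\rho/h)+2\theta(\rho/h')}{\rho}.$$

The last two terms tend to zero by (1.2) and (1.3). The norm equals $\|K-K_c\|_1$ with $c=h'/h\to1$. For any continuous $\psi$ of compact support, rescaled in the same way,

$$\|K-K_c\|_1\le2\|K-\psi\|_1+\|\psi-\psi_c\|_1.$$

The second term tends to zero by dominated convergence, and the first can be made arbitrarily small by the choice of $\psi$. □

The behavior as $\varepsilon\to0$ follows by the argument of Davies and Wegman, which we recall for completeness. In the setting of Theorem 3.1, suppose that $P[V_n(x)=0]=0$ for every $n$. We have $N>m$ as soon as $\varepsilon\le\min_{2\le n\le m}|V_n(x)|$, and these minima are almost surely positive. Thus $N\to\infty$ almost surely as $\varepsilon\to0$. If also $\hat f_n(x)\to f(x)$ almost surely, then $\hat f_{NM}(x)\to f(x)$ almost surely.

**4. Concluding Remarks:**

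*For the usual kernels and bandwidths, $N$ is bounded.* Suppose that $K$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, that $h_n$ is nonincreasing, and that $nh_n$ is nondecreasing. This covers the normal, double exponential, Cauchy and uniform kernels with $h_n=Bn^{-\alpha}$, where $B>0$ and $0<\alpha<1$.

In this case $w_n\le w_{n-1}$, so $V_n(x)\le Mb_n$. Choose $m$ with $Mb_m<\varepsilon$. After time $m$ the estimate cannot rise by $\varepsilon$ in one step, so it must fall by at least $\varepsilon$ for sampling to continue. If $N>2m$, then

$$0\le\hat f_{2mM}(x)\le\hat f_{mM}(x)-m\varepsilon\le mMb_m-m\varepsilon<0,$$

which is impossible. Hence $N\le2m$ for every sequence of observations.

*The normal limit theorem of the report fails as stated.* Its Theorem 2.7 concerns

$$A_n=\sum_{j\le(n-1)M}\big(w_n(X_j)-w_{n-1}(X_j)\big).$$

It asserts that $(A_n-EA_n)/(\operatorname{var}A_n)^{1/2}$ is asymptotically standard normal under (1.2) and (1.3), provided that $n(h_{nM}/h_{(n-1)M}-1)$ converges and $K(cu)\to K(u)$ uniformly as $c\to1$. These hypotheses hold when $M=1$, $x=0$, $f$ is uniform on $[-1,1]$, and

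$$h_n=n^{-3/4},\qquad K(u)=\tfrac58(1-|u|)_+^{1/4}.$$

Here $D_n=w_{n-1}(X_1)-w_n(X_1)$ is nonnegative, and $Ew_n(X_1)=1/(2n)$. Hence $ED_n=1/(2n(n-1))$ and $E|A_n-EA_n|\le1/n$. Integrating only over $h_n<|X_1|<h_{n-1}$, where $w_n$ vanishes, gives

$$ED_n^2\ge\frac{25}{96}\cdot\frac{(1-h_n/h_{n-1})^{3/2}}{(n-1)^2h_{n-1}},$$

and the right side is of exact order $n^{-11/4}$. Therefore $\operatorname{var}A_n=(n-1)\operatorname{var}D_n\ge c_0n^{-7/4}$ for some $c_0>0$ and all large $n$. The standardized variable then has $L^1$ norm $O(n^{-1/8})$, so it tends to zero in probability. The moment theorem does not depend on Theorem 2.7, either in the report or here.
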